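# Sections of the extremal enlargements of maximal monotone operators: the exact number of extra dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closed enlargements of a maximal monotone operator lie between a biggest and a smallest one. We determine how many variables must be added in order to obtain them as sections of the extremal enlargements of other operators. For the biggest enlargement, two variables suffice in every separable reflexive space $X$. In fact, each proper lower semicontinuous convex function on $X\times X^*$ that majorizes the duality product is a section of the Fitzpatrick function of a maximal monotone operator on $X\times\mathbb R^2$. In Hilbert spaces of dimension at least two, one variable does not suffice, and separability cannot be dropped. For the smallest enlargement, only additive enlargements can be sections, and the number of variables needed to obtain all of them in $\mathbb R^n$ is exactly $n+1$. In $\mathbb R^n$, both lower bounds hold for the $\varepsilon$-subdifferential of any closed convex function with a positive definite second derivative at some point. We apply the results to merit functions for the proximal point method.

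**keywords:** maximal monotone operators, enlargements, Fitzpatrick function, additivity, sections, merit functions.

**Mathematics Subject Classification (2020):** 47H05, 49J52, 52A41.

## 1 Introduction and Motivation

A maximal monotone operator can usually be enlarged in many ways. Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximal monotone. Burachik, Iusem and Svaiter [5] introduced the enlargement

$$B^T(\varepsilon,x)=\{v\in X^*\mid \langle x-x',v-v'\rangle\ge-\varepsilon\ \text{ for all } x'\in X,\ v'\in T(x')\}.$$

If $T=\partial f$, with $f$ proper, convex and lower semicontinuous (l.s.c.), there is also the $\varepsilon$-subdifferential of Brøndsted and Rockafellar [4],

$$\partial^{\rm BR}f(\varepsilon,x)=\{v\in X^*\mid f(x)+f^*(v)\le\langle x,v\rangle+\varepsilon\}.$$

Svaiter [18] placed both in a family defined by axioms. Burachik and Svaiter [7] proved that its closed members correspond bijectively to a family $\mathcal H(T)$ of convex functions, which goes back to Fitzpatrick [10] (see also [14]). The biggest enlargement is $B^T$, and it corresponds to the Fitzpatrick function. The smallest closed one, $\overline{S^T}$, is generated by averaging points of the graph of $T$. In [7], each member of the family also yields a merit function for the proximal point method. The choice $B^T$ gives the earlier merit function of Solodov and Svaiter [17].

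Our purpose is to measure how much more the whole family contains than its two extremal constructions. Take a maximal monotone operator $\tilde T$ on a product $X\times Y$ and an enlargement $\tilde E$ of it. Setting the new primal and dual variables to zero gives the *section*

$$(\varepsilon,x)\mapsto\{v\in X^*\mid (v,0)\in\tilde E(\varepsilon,(x,0))\}.$$

We ask which enlargements are sections of some $B^{\tilde T}$ or some $\overline{S^{\tilde T}}$, and how large $Y$ has to be. For $X=\mathbb R^n$ the answer is as follows.

| Enlargement of $\tilde T$ | Closed enlargements of $T$ obtained | Least $\dim Y$ that always suffices |
|---|---|---|
| biggest | all | $\min\{n,2\}$ |
| smallest closed | the additive ones | $n+1$ |

The bound $2$ holds in every separable reflexive space. Both numbers in the table are attained by the $\varepsilon$-subdifferential of every finite strongly convex function. For $f=\frac12\|\cdot\|^2$, the lower bounds persist if a small error is allowed on a fixed ball. The main results are the upper bound $2$ (Theorem 3.1) and the lower bound $n+1$ (Theorem 5.3).

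The closest earlier results that we know concern a fixed space. Martínez-Legaz and Svaiter [13] showed that, in a reflexive space, the Fitzpatrick functions are exactly the *minimal* convex functions above the duality product. By Theorem 3.1, in the separable case their sections are *all* the proper l.s.c. convex functions above it, once two dimensions are added. Bianchi, Hadjisavvas and Pini [3] obtained every member of $\mathcal H(T)$ as the Fitzpatrick transform of a saddle function, in the line of Krauss [12]. There the input is a bifunction, whereas here it is only an operator. Additive enlargements were studied in [18, 19, 6], and operators whose extremal enlargements coincide were studied in [1]. These works do not consider the number of extra dimensions.

Section 2 fixes the notation and recalls what we need from [7]. Section 3 treats the biggest enlargement. Section 4 gives the short construction that matches our lower bound for the smallest one. In Section 5 we prove the lower bounds for $f=\frac12\|\cdot\|^2$, and in Section 6 we extend them to other convex functions. Section 7 is devoted to merit functions.

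## 2 Basic definitions and Preliminary Results

Let $Z=X\times X^*$, with $\|(x,v)\|^2=\|x\|^2+\|v\|^2$. For $z=(x,v)$ and $z'=(x',v')$ put

$$\pi(z)=\langle x,v\rangle,\qquad [z,z']=\langle x,v'\rangle+\langle x',v\rangle .$$

Then

$$\pi(z-z')=\pi(z)+\pi(z')-[z,z'],\qquad |\pi(z)|\le\tfrac12\|z\|^2,\qquad \sup_{\|z'\|\le1}[z,z']=\|z\|.$$

Given a second Banach space $Y$, we write $W=Y\times Y^*$. The graph $G(\tilde T)$ of an operator on $X\times Y$ is regarded as a subset of $Z\times W$. We use the same symbols on $W$ and on $Z\times W$, so that $\pi(z,w)=\pi(z)+\pi(w)$.

A set $A$ is *monotone* if $\pi(p-p')\ge0$ for all $p,p'\in A$. For a nonempty monotone set $A$, define

- $\varphi_A(p)=\sup\{[p,p']-\pi(p')\mid p'\in A\}$, the *Fitzpatrick function* of $A$;
- $\sigma_A$, the function whose epigraph is the closed convex hull of $\{(p,t)\mid p\in A,\ t\ge\pi(p)\}$.

We write $\varphi_T,\sigma_T$ when $A=G(T)$. Observe that

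$$[p,p']\le t+t'\qquad\text{for all }(p,t),(p',t')\in\operatorname{Epi}\sigma_A. \tag{1}$$

Indeed, this holds on the generating set by monotonicity, and it is preserved by convex combinations and limits in each argument. In particular, $\pi\le\sigma_A$ and $\varphi_A\le\sigma_A$.

For a function $h$ on $Z$, let

$$\mathcal Jh(z)=\sup_{z'\in Z}\{[z,z']-h(z')\}.$$

If $X$ is reflexive and $h$ is proper, l.s.c. and convex, then $\mathcal J^2h=h$.

Let $T$ be maximal monotone. The family $\mathbb E_c(T)$ consists of the multifunctions $E:\mathbb R_+\times X\rightrightarrows X^*$ that are nondecreasing in $\varepsilon$, satisfy $E(0,x)\supseteq T(x)$, and for which the set

$$\{(x,v,\varepsilon+\langle x,v\rangle)\mid v\in E(\varepsilon,x)\}$$

is closed and convex. Convexity of this set is equivalent to the transportation formula [7, Lemma 2.6]. Such an $E$ is *additive* if

$$\langle x-x',v-v'\rangle\ge-(\varepsilon+\varepsilon')\qquad\text{whenever } v\in E(\varepsilon,x),\ v'\in E(\varepsilon',x').$$

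The family $\mathcal H(T)$ consists of the l.s.c. convex functions $h\ge\pi$ that equal $\pi$ on $G(T)$.

**Theorem 2.1** ([7, Sections 3–6]) *Let $T$ be maximal monotone.*

1. *The formula $E(\varepsilon,x)=\{v\mid \Lambda_E(x,v)\le\langle x,v\rangle+\varepsilon\}$ defines an order reversing bijection $E\mapsto\Lambda_E$ from $\mathbb E_c(T)$ onto $\mathcal H(T)$.*
2. *The biggest and smallest elements of $\mathbb E_c(T)$, namely $B^T$ and $\overline{S^T}$, correspond to $\varphi_T$ and $\sigma_T$.*
3. *The operator $\mathcal J$ maps $\mathcal H(T)$ into itself, and $E\in\mathbb E_c(T)$ is additive if and only if $\mathcal J\Lambda_E\le\Lambda_E$.*
4. *If $T=\partial f$, then $\partial^{\rm BR}f$ corresponds to $f(x)+f^*(v)$, which is a fixed point of $\mathcal J$.*

Since $\pi(z,0)=\pi(z)$, an enlargement $E\in\mathbb E_c(T)$ is the section of $\tilde E\in\mathbb E_c(\tilde T)$ if and only if

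$$\Lambda_{\tilde E}(z,0)=\Lambda_E(z)\qquad\text{for all }z\in Z. \tag{2}$$

Likewise, the section contains $E$ if and only if (2) holds with "$\le$".

We shall need to extend a monotone set without changing the section of its Fitzpatrick function. The next lemma is a variant of the extension results in [13, 2]. Its proof uses the separation argument of Simons and Zălinescu [16].

**Lemma 2.2** *Let $X$ and $Y$ be reflexive, and let $h\ge\pi$ be a proper l.s.c. convex function on $Z$. If $A\subseteq Z\times W$ is monotone and $\varphi_A(\cdot,0)=h$, then there is a maximal monotone operator $\tilde T$ on $X\times Y$ with $\varphi_{\tilde T}(\cdot,0)=h$.*

*Proof.* By Zorn's lemma, there is a set $M$ that is maximal among the monotone sets containing $A$ and satisfying $\varphi_M(\cdot,0)\le h$. Then $\varphi_M(\cdot,0)=h$. We show that $M$ is maximal monotone.

Let $C$ be the convex hull of the union of the convex sets $\operatorname{Epi}\sigma_M$ and $\{((z,0),t)\mid t\ge h(z)\}$. Take $(p,t)$ in the first set and $(p',t')$ in the second. Then $\pi(p)\le t$ and $\pi(p')\le t'$. Also $[p,p']\le t+t'$: for $p\in M$ this follows from $\varphi_M(\cdot,0)\le h$, and it passes to the closed convex hull. Hence, for $\theta\in[0,1]$,

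$$\pi(\theta p+(1-\theta)p')\le\theta^2t+(1-\theta)^2t'+\theta(1-\theta)(t+t')=\theta t+(1-\theta)t'.$$

So $C\subseteq\operatorname{Epi}\pi$.

Suppose that $M\cup\{p_0\}$ is monotone. The function

$$\gamma(p)=[p,p_0]-\pi(p_0)-\tfrac12\|p-p_0\|^2=\pi(p)-\pi(p-p_0)-\tfrac12\|p-p_0\|^2$$

is concave and continuous, and $\gamma\le\pi$. By separation and reflexivity, there is an affine function $\ell=[\cdot,p_1]-s$ with $\gamma\le\ell$ and $C\subseteq\operatorname{Epi}\ell$. Minimizing $\ell-\gamma$, we find

$$s\le\pi(p_1)-\pi(p_1-p_0)-\tfrac12\|p_1-p_0\|^2\le\pi(p_1). \tag{3}$$

Thus $[p,p_1]-\pi(p_1)\le t$ for all $(p,t)\in C$. It follows that $M\cup\{p_1\}$ is monotone and that the section of its Fitzpatrick function is at most $h$. So $p_1\in M$.

Now $\ell(p_1)\le\pi(p_1)$, that is, $s\ge\pi(p_1)$. Moreover $\pi(p_1-p_0)\ge0$. Therefore (3) gives $p_0=p_1\in M$. $\square$

## 3 Sections of the biggest enlargement

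A section of the Fitzpatrick function of a maximal monotone operator is convex, l.s.c. and bounded below by $\pi$. We now show that, for proper functions and separable reflexive $X$, there is no other restriction when $Y=\mathbb R^2$.

The method is to attach the affine minorants of $h$ to distinct points of a parabola, and to rescale these points until the resulting set is monotone. Storing unrelated data over the points of a strictly convex plane curve is a familiar device in convexity; compare the universal convex set of Grząślewicz [11].

**Theorem 3.1** *Let $X$ be separable and reflexive, and let $h\ge\pi$ be a proper l.s.c. convex function on $X\times X^*$. Then there is a maximal monotone operator $\tilde T$ on $X\times\mathbb R^2$ such that*

$$\varphi_{\tilde T}(z,0)=h(z)\qquad\text{for all }z\in X\times X^*.$$

*Proof.* The space $Z$ is separable. Let $(z_i,t_i)$, $i=1,2,\dots$, be a dense sequence in $\operatorname{Epi}\mathcal Jh$. Since $\mathcal J^2h=h$,

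$$h(z)=\sup_i\{[z,z_i]-t_i\}. \tag{4}$$

Define

$$R_i=2(1+|t_i|+\|z_i\|),\qquad \alpha_i=\frac{t_i-\pi(z_i)}{R_i^2}.$$

Then

$$|\alpha_i|\le\tfrac14,\qquad |t_i|+|t_j|+|[z_i,z_j]|\le\tfrac14R_iR_j. \tag{5}$$

Let $w_i=(y_i,u_i)\in\mathbb R^2\times\mathbb R^2$ be given by

$$y_i=R_i\,(1,\ i),\qquad u_i=R_i\,(\alpha_i-i^2,\ i),$$

and put $p_i=(z_i,w_i)$. We have $\pi(w_i)=R_i^2\alpha_i$, so $\pi(p_i)=t_i$. For $i\ne j$,

$$[w_i,w_j]=R_iR_j\big(\alpha_i+\alpha_j-(i-j)^2\big)\le-\tfrac12R_iR_j .$$

Using (5), we get

$$\pi(p_i-p_j)=t_i+t_j-[z_i,z_j]-[w_i,w_j]\ge\tfrac14R_iR_j>0.$$

So $A=\{p_1,p_2,\dots\}$ is monotone. By (4), $\varphi_A(\cdot,0)=h$, and Lemma 2.2 applies. $\square$

Taking $h=\Lambda_E$ and using (2), we obtain the statement for enlargements.

**Corollary 3.2** *Let $T$ be maximal monotone on a separable reflexive space $X$. Every $E\in\mathbb E_c(T)$ is the section of $B^{\tilde T}$ for some maximal monotone $\tilde T$ on $X\times\mathbb R^2$.*

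On the real line one dimension can be saved.

**Proposition 3.3** *Let $T$ be maximal monotone on $\mathbb R$. Every $E\in\mathbb E_c(T)$ is the section of $B^{\tilde T}$ for some maximal monotone $\tilde T$ on $\mathbb R\times\mathbb R$.*

*Proof.* Let $g=\mathcal J\Lambda_E$, which belongs to $\mathcal H(T)$. Call $z=(x,v)$ *positive* if $x>x'$ and $v<v'$ for some $(x',v')\in G(T)$. Call it *negative* if $x<x'$ and $v>v'$ for some $(x',v')\in G(T)$. By maximality, each point outside $G(T)$ is of one of these types. By monotonicity, no point is of both.

For $z\in\operatorname{dom}g$, let $s(z)=\pm\sqrt{g(z)-\pi(z)}$, with the sign given by the type of $z$, and $s=0$ on $G(T)$. We claim that

$$(s(z)-s(z'))^2\ge-\pi(z-z')\qquad\text{for all }z,z'\in\operatorname{dom}g. \tag{6}$$

Assume $\pi(z-z')<0$. The line through $z$ and $z'$ has negative slope, so it meets $G(T)$ at a point $z_0$, by Minty's theorem [15]. Write $z=z_0+re$ and $z'=z_0+r'e$, where $e=(\alpha,-1/\alpha)$ and $\alpha>0$. Then $-\pi(z-z')=(r-r')^2$. The function

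$$\psi(r)=g(z_0+re)-\pi(z_0)-r[z_0,e]$$

is convex and vanishes at $0$. It is nonnegative, because $g\ge\varphi_T\ge[\cdot,z_0]-\pi(z_0)$. Moreover,

$$s(z_0+re)=\operatorname{sign}(r)\sqrt{r^2+\psi(r)} .$$

This gives (6) when $rr'\le0$. If $0<r'<r$, put $\kappa=\psi(r')/r'\ge0$. By convexity $\psi(r)\ge\kappa r$, and so

$$s(z)-s(z')\ge\sqrt{r^2+\kappa r}-\sqrt{r'^2+\kappa r'}\ge r-r',$$

since $r\mapsto\sqrt{r^2+\kappa r}$ has derivative at least $1$. The remaining cases are symmetric, and (6) is proved.

By (6), the set $A$ of points $(z,(s(z),s(z)))$, $z\in\operatorname{dom}g$, is monotone. At such a point $\pi$ takes the value $g(z)$. Hence $\varphi_A(\cdot,0)=\mathcal Jg=\Lambda_E$, and Lemma 2.2 applies. $\square$

## 4 Sections of the smallest enlargement

By (1), $\overline{S^{\tilde T}}$ is additive, and therefore so is its section. The following construction gives the converse in reflexive spaces. As in Krauss's representation [12], it uses a second copy of $X$. We need it to show that the lower bounds of the next sections are exact.

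For $z=(x,v)\in Z$ and $t\in\mathbb R$, define

$$w(z,t)=\big((x,1),(-v,t)\big)\in(X\times\mathbb R)\times(X^*\times\mathbb R),\qquad p^\pm(z,t)=(z,\pm w(z,t)).$$

We have $[w(z,t),w(z',t')]=t+t'-[z,z']$. Consequently $\pi(p^\pm(z,t))=t$, and

$$\begin{aligned}\pi\big(p^\pm(z,t)-p^\pm(z',t')\big)&=0,\\ \pi\big(p^+(z,t)-p^-(z',t')\big)&=2\big(t+t'-[z,z']\big),\end{aligned} \tag{7}$$

where the two signs in the first line are equal.

**Proposition 4.1** *Let $T$ be maximal monotone on a reflexive space $X$, and let $E\in\mathbb E_c(T)$.*

1. *$E$ is the section of $B^{\tilde T}$ for some maximal monotone $\tilde T$ on $X\times(X\times\mathbb R)$.*
2. *If $E$ is additive, $\tilde T$ can be chosen so that $E$ is also the section of $\overline{S^{\tilde T}}$.*

*Proof.* Let $h=\Lambda_E$. By (7), the set $A=p^+(\operatorname{Epi}\mathcal Jh)$ is monotone, and $\varphi_A(\cdot,0)=\mathcal J^2h=h$. Item 1 follows from Lemma 2.2.

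By (7) and the definition of $\mathcal J$, the set $A\cup p^-(\operatorname{Epi}h)$ is also monotone. For item 2, let $\tilde T$ be any maximal monotone extension of it. Additivity gives $\operatorname{Epi}h\subseteq\operatorname{Epi}\mathcal Jh$. So, for $z\in\operatorname{dom}h$, both points $p^\pm(z,h(z))$ belong to $G(\tilde T)$. Their midpoint is $(z,0)$, whence $\sigma_{\tilde T}(z,0)\le h(z)$. Therefore

$$h=\varphi_A(\cdot,0)\le\varphi_{\tilde T}(\cdot,0)\le\sigma_{\tilde T}(\cdot,0)\le h.\qquad\square$$

## 5 Lower bounds

In this section $X$ is a Hilbert space, identified with its dual, and $Y$ is any Banach space. We give $Z$ the inner product and norm

$$(z|z')=\tfrac12\big(\langle x,x'\rangle+\langle v,v'\rangle\big),\qquad |z|^2=\tfrac12\|x\|^2+\tfrac12\|v\|^2 .$$

Thus $|z|^2$ is the function that corresponds to the $\varepsilon$-subdifferential of $\frac12\|\cdot\|^2$. With $\bar z=(v,x)$, we have

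$$[\bar z,z']=2(z|z'),\qquad |[z,z']|\le2|z||z'|,\qquad |\pi(z)|\le|z|^2.$$

For a nonempty monotone set $A\subseteq Z\times W$ and $\delta>0$, we consider two conditions:

$$\big|\varphi_A(z,0)-|z|^2\big|\le\delta\quad\text{whenever }|z|\le1, \tag{B$_\delta$}$$

$$\sigma_A(z,0)\le|z|^2+\delta\quad\text{whenever }|z|\le1. \tag{S$_\delta$}$$

For $\beta\in X$ put $z_\beta=(\beta,-\beta)$, so that $|z_\beta|=\|\beta\|$ and $[z_\beta,z_{\beta'}]=-2\langle\beta,\beta'\rangle$. For $p=(z,w)$ put

$$\eta_\beta(p)=|z-z_\beta|+\big|\pi(p)-\|\beta\|^2\big| .$$

Each of the two conditions provides points of $A$ at which $\eta_\beta$ is small.

**Lemma 5.1** *Let $0<\delta\le\frac1{12}$ and $\|\beta\|\le\frac12$.*

1. *If $(\mathrm B_\delta)$ holds, there is $p\in A$ with $\eta_\beta(p)\le5\sqrt\delta$.*
2. *If $(\mathrm S_\delta)$ holds, then for every $\tau>0$ there is a finitely supported probability measure $\mu$ on $A$ with $\int\eta_\beta\,d\mu\le5\sqrt\delta$ and $\|\int w\,d\mu\|\le\tau$.*

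*Proof.* Since $\varphi_A\le\sigma_A$, in both cases $\varphi_A(\bar\zeta,0)\le|\zeta|^2+\delta$ for $|\zeta|\le1$. So every $p=(z,w)\in A$ satisfies

$$\pi(p)\ge2(\zeta|z)-|\zeta|^2-\delta\qquad\text{for }|\zeta|\le1.$$

Take $\zeta=z_\beta+e$ and maximize over $|e|\le\frac12$. This gives

$$\Delta(p):=\pi(p)-2(z_\beta|z)+\|\beta\|^2+\delta\ \ge\ \rho(|z-z_\beta|),$$

where $\rho(s)=\max_{0\le r\le1/2}(2rs-r^2)$. The function $\rho$ is convex and strictly increasing on $\mathbb R_+$, and $\rho(s)=s^2$ for $s\le\frac12$.

In case 1, the inequality $\varphi_A(\bar z_\beta,0)\ge\|\beta\|^2-\delta$ yields $p\in A$ with $\Delta(p)\le3\delta$. Let $\mu$ be the unit mass at $p$. In case 2, the point $((z_\beta,0),\|\beta\|^2+\delta)$ lies in $\operatorname{Epi}\sigma_A$. Approximating it by convex combinations, we obtain $\mu$ with $\int\Delta\,d\mu\le3\delta$ and $\|\int w\,d\mu\|\le\tau$.

In both cases Jensen's inequality gives $\int|z-z_\beta|\,d\mu\le\sqrt{3\delta}$. Since

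$$\pi(p)-\|\beta\|^2=\Delta(p)+2(z_\beta|z-z_\beta)-\delta,$$

we conclude that $\int\eta_\beta\,d\mu\le2\sqrt{3\delta}+4\delta\le5\sqrt\delta$. $\square$

We record two estimates. Let $p=(z,w)$ and $p'=(z',w')$ belong to $A$, let $\|\beta\|,\|\beta'\|\le\frac12$, and write $\eta=\eta_\beta(p)$, $\eta'=\eta_{\beta'}(p')$. Expanding $\pi(w)=\pi(p)-\pi(z)$ around $z_\beta$ gives

$$\big|\pi(w)-2\|\beta\|^2\big|\le\eta+\eta^2. \tag{8}$$

Monotonicity says that $[w,w']\le\pi(p)+\pi(p')-[z,z']$. The same expansion then gives

$$[w,w']\le\|\beta+\beta'\|^2+\eta+\eta'+2\eta\eta'. \tag{9}$$

We begin with the biggest enlargement. Below, $\operatorname{dens}$ denotes the least cardinality of a dense subset.

**Theorem 5.2** *There is an absolute constant $\delta>0$ such that, if a monotone set $A\subseteq Z\times W$ satisfies $(\mathrm B_\delta)$, then $\dim Y\ge\min\{\dim X,2\}$. If moreover $X$ is not separable, then $\operatorname{dens}Y\ge\operatorname{dens}X$.*

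*Proof.* We may assume $X\ne\{0\}$. For each $\beta$ with $\|\beta\|=\frac12$, choose a point of $A$ as in Lemma 5.1, item 1. Let $w_\beta=(y_\beta,u_\beta)$ be its component in $W$. By (8), (9) and the parallelogram law,

$$\pi(w_\beta)=\tfrac12+O(\sqrt\delta),\qquad \pi(w_\beta-w_{\beta'})\ge\|\beta-\beta'\|^2-O(\sqrt\delta),$$

with absolute constants. Fix $\delta$ so small that

$$\tfrac14\le\pi(w_\beta)\le\tfrac34,\qquad \pi(w_\beta-w_{\beta'})\ge\tfrac14\ \text{ whenever }\langle\beta,\beta'\rangle\le0. \tag{10}$$

In particular $Y\neq\{0\}$.

Suppose that $\dim X\ge2$ and $Y=\mathbb R$. Take $e_1,e_2$ orthonormal. Among the three vectors $\frac12e_1,-\frac12e_1,\frac12e_2$ there are two, $\beta$ and $\beta'$, for which $y_\beta,u_\beta,y_{\beta'},u_{\beta'}$ all have the same sign. The inequality of the means gives $[w_\beta,w_{\beta'}]\ge2\sqrt{\pi(w_\beta)\pi(w_{\beta'})}$. Hence

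$$\pi(w_\beta-w_{\beta'})\le\Big(\sqrt{3/4}-\sqrt{1/4}\Big)^2<\tfrac14,$$

contrary to (10).

Finally, let $X$ be nonseparable, and let $2\beta$ run through an orthonormal basis. By (10), for each integer $N\ge1$ the points $y_\beta$ with $\|u_\beta\|\le N$ are at mutual distance at least $1/(8N)$. So there are at most $\operatorname{dens}Y$ such indices $\beta$. Taking the union over $N$ proves the last assertion. $\square$

For the smallest enlargement the obstruction is infinitesimal. Call *positive index* of a quadratic form the largest dimension of a subspace on which it is positive definite. If $\dim Y$ is finite, the positive index of $\pi$ on $W$ equals $\dim Y$. We shall find $n$ positive directions by differentiating at a suitable $\beta_0$, and one more from the points of $A$ attached to $-\beta_0$. These points may escape to infinity in $W$, so the proof starts with a change of coordinates that restores compactness.

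We use the theorems of Kirszbraun and Rademacher, the Lebesgue density theorem and the area formula [8, 9]. We also use Auerbach's lemma: a finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Theorem 5.3** *For each $n\ge1$ there is $\delta(n)>0$ with the following property. If $\dim X\ge n$ and a monotone set $A\subseteq Z\times W$ satisfies $(\mathrm S_{\delta(n)})$, then $\dim Y\ge n+1$.*

*Proof.* Suppose not. Then there are numbers $\delta_m\to0$ in $(0,\frac1{12}]$, Hilbert spaces $X_m\supseteq\mathbb R^n$, spaces $Y_m$ of dimension at most $n$, and monotone sets $A_m$ satisfying $(\mathrm S_{\delta_m})$. Adding zero coordinates, we may assume $Y_m=\mathbb R^n$. Thus $W=\mathbb R^n\times\mathbb R^n$, and $\pi$ has positive index $n$ on $W$. Let $D$ be the closed ball of radius $\frac12$ about the origin of $\mathbb R^n$.

*Step 1: a limit configuration.* Take finitely supported probability measures on $D$ that converge weakly to normalized Lebesgue measure. Draw $\beta$ from the $m$-th of them. Then draw $p=(z,w)\in A_m$ from the measure that Lemma 5.1, item 2, provides for $\beta$, with $\tau=\delta_m$. This defines a finitely supported probability measure $\nu_m$ on pairs $(\beta,p)$. Writing $\eta=\eta_\beta(p)$, we have

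$$\int\eta\,d\nu_m\to0,\qquad \int w\,d\nu_m\to0.$$

The identity $|s|=2\max\{s,0\}-s$, together with (9), now gives

$$\iint|[w,w']|\,d\nu_m\,d\nu_m\le2+o(1). \tag{11}$$

The functions $(\beta,p)\mapsto[w',w]$, for $w'\in W$, form a subspace of $L^1(\nu_m)$ of dimension at most $2n$. Expand them in an Auerbach basis. Let $P_mw'$ be the vector of coefficients and $L_mw$ the vector of values of the basis functions, both completed by zeros to vectors of $\mathbb R^{2n}$. For all $w'\in W$ and all $(\beta,p)\in\operatorname{supp}\nu_m$,

$$[w',w]=\langle P_mw',L_mw\rangle,\qquad \|P_mw'\|\le2n\int|[w',\cdot\,]|\,d\nu_m. \tag{12}$$

Moreover $\int\|L_mw\|\,d\nu_m\le2n$.

Put $\omega_m(w)=(P_mw,L_mw)\in\mathbb R^{2n}\times\mathbb R^{2n}$. On this space define the symmetric bilinear form

$$Q\big((r,s),(r',s')\big)=\tfrac14\big(\langle r,s'\rangle+\langle r',s\rangle\big),$$

and write $Q(\omega)=Q(\omega,\omega)$. For two points in the support of $\nu_m$,

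$$Q(\omega_m(w),\omega_m(w'))=\tfrac12[w,w']. \tag{13}$$

By (11) and (12), the images of $\nu_m$ under $(\beta,p)\mapsto(\beta,\eta,\omega_m(w))$ have bounded first moments. Passing to a subsequence, they converge weakly to a probability measure $\nu$. Under $\nu$, the variable $\eta$ vanishes and $\beta$ is uniformly distributed on $D$. Define the closed set

$$K=\{(\beta,\omega)\mid(\beta,0,\omega)\in\operatorname{supp}\nu\}.$$

Its projection onto the first factor has full measure in $D$.

By weak convergence, each $(\beta,\omega)\in K$ has an *approximating sequence*: points $(\beta_m,p_m)\in\operatorname{supp}\nu_m$, with $p_m=(z_m,w_m)$, such that

$$\beta_m\to\beta,\qquad \eta_{\beta_m}(p_m)\to0,\qquad \omega_m(w_m)\to\omega.$$

Passing to the limit in (8), (9) and (13), we get $Q(\omega)=2\|\beta\|^2$ and $2Q(\omega,\omega')\le\|\beta+\beta'\|^2$ on $K$. Therefore

$$Q(\omega-\omega')\ge\|\beta-\beta'\|^2\qquad\text{for all }(\beta,\omega),(\beta',\omega')\in K. \tag{14}$$

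Let $V$ be the span of the vectors $\omega$ that occur in $K$, and choose a basis of $V$ among them. By (13), its Gram matrix for $Q$ is a limit of Gram matrices for $\pi$ of vectors in $W$. Each of these has at most $n$ positive eigenvalues. Hence $Q$ has positive index at most $n$ on $V$.

*Step 2: a positive subspace of dimension $n$.* Choose linear coordinates

$$\omega=(c,d,e)\in\mathbb R^j\times\mathbb R^l\times N$$

on $V$ in which $Q(\omega)=\|c\|^2-\|d\|^2$. Here $j\le n$, and $N$ is the kernel of the bilinear form $Q$ on $V$. Inequality (14) becomes

$$\|\beta-\beta'\|^2+\|d-d'\|^2\le\|c-c'\|^2.$$

Let $F\subseteq\mathbb R^j$ be the $\sigma$-compact set of those $c$ that occur in $K$. By Kirszbraun's theorem, there is a nonexpansive map $(\hat\beta,\hat d):\mathbb R^j\to\mathbb R^n\times\mathbb R^l$ with $(\beta,d)=(\hat\beta(c),\hat d(c))$ on $K$. The set $\hat\beta(F)$ has positive measure in $\mathbb R^n$, so $j=n$.

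Almost every point of $F$ is a density point of $F$ at which $(\hat\beta,\hat d)$ is differentiable. The map $\hat\beta$ sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set. We can therefore choose $(\beta_0,\omega_0)\in K$, with $\omega_0=(c_0,d_0,e_0)$, such that

- $\beta_0\ne0$ and $c_0$ is a density point of $F$;
- $(\hat\beta,\hat d)$ is differentiable at $c_0$, and $\hat\beta'(c_0)$ is invertible.

The form $Q$ is positive definite on the $n$-dimensional subspace

$$U=\{(\xi,\hat d'(c_0)\xi,0)\mid\xi\in\mathbb R^n\}\subseteq V,$$

because $\|\xi\|^2-\|\hat d'(c_0)\xi\|^2\ge\|\hat\beta'(c_0)\xi\|^2$.

*Step 3: the opposite point.* Fix an approximating sequence of $(\beta_0,\omega_0)$, with components $w_m^0$ in $W$. Let $\mu_m$ be the measure on $A_m$ that Lemma 5.1, item 2, provides for $-\beta_0$, and denote its variable by $p'=(z',w')$. As $\operatorname{supp}\nu_m$ is finite, we can take $\tau$ so small that

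$$\Big|\int[w',w]\,d\mu_m(p')\Big|\le\delta_m\qquad\text{for all }(\beta,p)\in\operatorname{supp}\nu_m.$$

Using (9) as in the proof of (11), we obtain

$$\int|[w',w_m^0]|\,d\mu_m\to0,\qquad \iint|[w',w]|\,d\nu_m\,d\mu_m\le2+o(1).$$

Also $\int\eta_{-\beta_0}\,d\mu_m\to0$.

By Markov's inequality, three nonnegative functions are simultaneously at most four times their means at some atom of $\mu_m$. So there are points $p_m'=(z_m',w_m')\in A_m$ with

$$\eta_{-\beta_0}(p'_m)\to0,\qquad[w_m',w_m^0]\to0,\qquad\sup_m\int|[w_m',w]|\,d\nu_m<\infty .$$

By (12), we may assume that $P_mw_m'$ converges to some $r^*$. Define a linear functional on $V$ by $\ell(r,s)=\frac12\langle r^*,s\rangle$. Along every approximating sequence, $\frac12[w'_m,w_m]\to\ell(\omega)$. Hence, by (9),

$$\ell(\omega_0)=0,\qquad 2\ell(\omega)\le\|\beta-\beta_0\|^2\quad\text{for all }(\beta,\omega)\in K. \tag{15}$$

By (8), $\pi(w_m')\to\kappa:=2\|\beta_0\|^2>0$. For large $m$, consider on $W$ the quadratic form

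$$w\mapsto\pi(w)-\frac{[w_m',w]^2}{4\pi(w_m')}=\pi\Big(w-\frac{[w_m',w]}{2\pi(w_m')}\,w_m'\Big).$$

It is $\pi$ composed with the projection onto the hyperplane $\{w\mid[w_m',w]=0\}$. Since $\pi(w'_m)>0$, its positive index is $n-1$. Passing to the limit in Gram matrices, as in Step 1, we find that

$$Q-\ell^2/\kappa\ \text{ has positive index at most } n-1\text{ on }V. \tag{16}$$

*Step 4: conclusion.* To contradict (16), it is enough to find an $n$-dimensional subspace of $\ker\ell$ on which $Q$ is positive definite.

If $\ell(e^*)=1$ for some $e^*\in N$, then $\{\omega-\ell(\omega)e^*\mid\omega\in U\}$ is such a subspace.

Otherwise $\ell$ vanishes on $N$. The function $g(c)=\ell(c,\hat d(c),0)$ is differentiable at $c_0$. By (15),

$$g(c_0)=0,\qquad g(c)\le\tfrac12\|c-c_0\|^2\quad\text{for all }c\in F.$$

If $g'(c_0)\ne0$, this inequality would fail near $c_0$ on an open cone with vertex $c_0$. That is impossible at a density point of $F$. So $g'(c_0)=0$, which means that $U\subseteq\ker\ell$. In both cases (16) is contradicted. $\square$

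**Remark 5.4** Theorem 3.1 depends on suprema that are not attained. Let $X=\mathbb R^n$, $Y=\mathbb R^k$ and $\varphi_{\tilde T}(z,0)=|z|^2$. Every $p'=(z',w')\in G(\tilde T)$ satisfies $\pi(p')\ge|z'|^2$. Hence a maximizer in the definition of $\varphi_{\tilde T}(\bar z,0)$ must have $z'=z$. If all these suprema are attained, then $G(\tilde T)$ projects onto $\mathbb R^{2n}$. Since $G(\tilde T)$ is a Lipschitz image of $\mathbb R^{n+k}$ [15], this forces $k\ge n$.

## 6 The case of the Brøndsted–Rockafellar Enlargement

Because the bounds of Section 5 tolerate errors, rescaling transfers them to other functions. Let $f$ be a proper l.s.c. convex function on a Hilbert space $X$. We call $f$ *nondegenerate* if, at some $x_0\in\operatorname{dom}f$,

$$f(x_0+x)=f(x_0)+\langle v_0,x\rangle+\tfrac12\langle Hx,x\rangle+o(\|x\|^2),$$

where $H$ is bounded, self-adjoint, positive and invertible. By Alexandrov's theorem [8], every finite strongly convex function on $\mathbb R^n$ is nondegenerate.

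**Theorem 6.1** *Let $f$ be nondegenerate on a Hilbert space $X$, let $Y$ be a Banach space, and let $\tilde T$ be maximal monotone on $X\times Y$.*

1. *If $\partial^{\rm BR}f$ is the section of $B^{\tilde T}$, then $\dim Y\ge\min\{\dim X,2\}$. If in addition $X$ is not separable, then $\operatorname{dens}Y\ge\operatorname{dens}X$.*
2. *If the section of $\overline{S^{\tilde T}}$ contains $\partial^{\rm BR}f$, then $\dim Y\ge n+1$ for every positive integer $n\le\dim X$.*

*Proof.* For $s>0$ define

$$\Phi_s(x,v)=\big(x_0+sH^{-1/2}x,\ v_0+sH^{1/2}v\big),$$

$$f_s(x)=s^{-2}\big(f(x_0+sH^{-1/2}x)-f(x_0)-s\langle v_0,H^{-1/2}x\rangle\big),$$

$$A_s=\{(z,w)\mid(\Phi_sz,sw)\in G(\tilde T)\}.$$

The affine bijection $(z,w)\mapsto(\Phi_sz,sw)$ multiplies the value of $\pi$ on differences by $s^2$. Also, $\pi(\Phi_sz,sw)-s^2\pi(z,w)$ is affine in $(z,w)$. Hence $A_s$ is monotone and

$$(\varphi_{A_s}-\pi)(z,0)=s^{-2}(\varphi_{\tilde T}-\pi)(\Phi_sz,0).$$

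The same identity holds with $\sigma$ in place of $\varphi$. A direct computation gives

$$f_s(x)+f_s^*(v)-\langle x,v\rangle=s^{-2}(\Lambda_{\partial^{\rm BR}f}-\pi)(\Phi_s(x,v)).$$

So the hypothesis of item 1 gives $\varphi_{A_s}(z,0)=f_s(x)+f_s^*(v)$, and that of item 2 gives $\sigma_{A_s}(z,0)\le f_s(x)+f_s^*(v)$.

As $s\to0$, $f_s\to\frac12\|\cdot\|^2$ uniformly on bounded sets. The same is true of $f_s^*$. Indeed, for $\|v\|\le R$ and small $s$, the concave function $\langle v,\cdot\rangle-f_s$ vanishes at $0$ and is negative on the sphere of radius $2R+2$. Its supremum may therefore be taken over the ball of that radius.

Thus, given any $\delta>0$, for small $s$ the set $A_s$ satisfies $(\mathrm B_\delta)$ in case 1 and $(\mathrm S_\delta)$ in case 2. Theorems 5.2 and 5.3 complete the proof. $\square$

For a closed enlargement $E$ of a maximal monotone operator on $\mathbb R^n$, let $k_B(E)$ be the least $k$ such that $E$ is the section of $B^{\tilde T}$ for some maximal monotone $\tilde T$ on $\mathbb R^{n+k}$. Define $k_S(E)$ in the same way with $\overline{S^{\tilde T}}$, and put $k_S(E)=\infty$ if there is no such $k$. Corollary 3.2, Proposition 3.3, Section 4 and Theorem 6.1 together give the following result.

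**Theorem 6.2** *Let $T$ be maximal monotone on $\mathbb R^n$, $n\ge1$, and let $E\in\mathbb E_c(T)$.*

1. *$k_B(E)\le\min\{n,2\}$.*
2. *$k_S(E)\le n+1$ if $E$ is additive, and $k_S(E)=\infty$ otherwise.*
3. *If $E=\partial^{\rm BR}f$ with $f$ nondegenerate, then $k_B(E)=\min\{n,2\}$ and $k_S(E)=n+1$.*

**Remark 6.3** For the biggest enlargement the answer is also exact in every infinite dimensional Hilbert space $X$. If $X$ is separable, the least dimension of $Y$ that always suffices is $2$. If it is not, the least density of $Y$ that always suffices is $\operatorname{dens}X$, by Proposition 4.1 and Theorem 6.1.

## 7 Merit Functions as Sections

Let $T$ be maximal monotone on a Hilbert space $X$. Given $c>0$ and $\xi\in X$, a step of the proximal point method solves the system

$$v\in T(x),\qquad cv+x-\xi=0.$$

To each $E\in\mathbb E_c(T)$, Burachik and Svaiter [7, Section 7] associate the convex merit function

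$$m^E_{c,\xi}(x,v)=\|cv+x-\xi\|^2+2c\big(\Lambda_E(x,v)-\langle x,v\rangle\big).$$

For $E=B^T$ this is the function of Solodov and Svaiter [17]. In a separable space, that particular case already contains the general one.

**Corollary 7.1** *Let $X$ be a separable Hilbert space and let $E\in\mathbb E_c(T)$. There is a maximal monotone operator $\tilde T$ on $X\times\mathbb R^2$ such that*

$$m^E_{c,\xi}(x,v)=m^{B^{\tilde T}}_{c,(\xi,0)}\big((x,0),(v,0)\big)$$

*for all $c>0$ and all $\xi,x,v\in X$. If $\dim X\ge2$ and $E=\partial^{\rm BR}f$ with $f$ nondegenerate, then $\mathbb R^2$ cannot be replaced by $\mathbb R$.*

*Proof.* The identity is equivalent to (2) with $\tilde E=B^{\tilde T}$. Apply Corollary 3.2 and Theorem 6.1. $\square$

The hybrid method of [17] accepts a pair $(x,v)$ when the merit function is at most $\theta\|x-\xi\|^2$, for a fixed $\theta\in[0,1)$, and then moves to $\xi-cv$. By Corollary 7.1, the runs of this method for $T$ with the merit function $m^E$ are exactly those runs of the original method for $\tilde T$ in which all iterates and trial pairs have zero components in $\mathbb R^2$. This is a structural statement only: $\tilde T$ comes from Zorn's lemma, and we make no claim about the cost of evaluating it.
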